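# Implicit Poisoning Attacks and Exact Covers: A Short Proof of NP-Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

In an implicit poisoning attack, an attacker chooses the policy of one agent so that a second agent learns a prescribed *target* policy. Mohammadi, Nöther, Mandal, Singla and Radanovic proved that deciding whether such an attack exists is NP-hard. Their proof combines a reduction from 3-SAT with a structural lemma on non-ergodic Markov decision processes. In this paper, we give a direct proof that needs no auxiliary lemma. Our environment has one state for each element and each set of an exact cover instance, and the learner is paid for obeying and has no influence on the transitions. The attack then succeeds precisely when the visited sets form an exact cover. The proof works for every fixed discount factor and every fixed positive tolerance, with action spaces of the same sizes as in the original.

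## 1 Introduction

Targeted poisoning attacks in reinforcement learning (RL) alter the training conditions of a victim agent until it prefers a policy chosen by the attacker [8, 11]. Mohammadi et al. [9] study an attacker who cannot edit rewards or transitions, and who controls only the policy of the victim's peer. Their central result [9, Theorem 1] is that the feasibility of this attack is NP-hard to decide.

The proof in [9], the only earlier proof we know of, encodes 3-SAT using six kinds of states and some rewards equal to $-\infty$. A deviating victim can reach states that the target policy never visits. Both directions of the reduction therefore invoke a characterization of feasibility by modified neighbor policies [9, Lemma 4]. That lemma is proved with auxiliary Bellman equations, the performance difference identity, and an induction over policies.

In this paper, we use a different source of hardness. The victim is only approximately optimal, so it may ignore the target action in a state that it rarely visits. The attacker must therefore visit each state *either often enough or never*. This condition alone expresses exact cover. Our contributions are as follows:

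- We prove the theorem of [9] directly from the definitions. The only calculation is the distribution of the state after one step.
- We show that hardness persists when the victim cannot affect the transitions and the reward function ignores the attacker's action.

### 1.1 Related Work

**Adversarial Attacks in RL.** Poisoning of rewards and transitions is studied in [8, 11], and test-time attacks through another agent's policy in [5]. The model and the hardness theorem considered here are due to [9], whose reduction draws on Letchford et al. [7].

**Policy Teaching.** Banihashem et al. [2] study reward design for the same type of learner. For action-independent transitions, their Theorem 2 uses a reward gap of $\epsilon/\mu(s)$ in each state of occupancy $\mu(s)>0$. We use the same relation. In their setting the occupancies are fixed and the rewards are chosen, which is tractable. In ours the rewards are fixed and the attacker chooses the occupancies. They also reduce from exact cover, by a different construction, to show that the cost of reward design is hard to approximate.

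**Other Related Work.** Constraints of the form "zero or at least a quota" are known to make flow and matching problems hard [6, 1]. The combinatorial core of our reduction is the classical factor problem with degree sets $\{1\}$ and $\{0,3\}$, whose hardness is attributed to Lovász in [1]. Bellemare et al. [3, Appendix G] use an MDP in which element states lead to set states, to show hardness of optimizing a signed sum of values. Our contribution is to identify the feasibility constraint of [9] with such a quota constraint.

## 2 Implicit Poisoning Attacks

In this section, we recall the model of [9].

### 2.1 Multi-Agent Environment

**Environment model.** A two-agent Markov decision process (MDP) has a finite state space $S$ and finite action spaces $A_1$ for the attacker and $A_2$ for the victim. It also has transition probabilities $P(s,a_1,a_2,s')$, victim rewards $R_2(s,a_1,a_2)$, a discount factor $\gamma\in(0,1)$, and an initial distribution $\sigma$. All numerical inputs are rational.

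**Policies.** Policies are stationary and may be stochastic. We write $\pi_i(s,a)$ for the probability that agent $i$ plays $a$ in $s$, and $\Pi^2_{\rm det}$ for the victim's deterministic policies.

**Score & Occupancy Measures.** The state occupancy measure and the victim's score are

$$\mu^{\pi_1,\pi_2}(s)=(1-\gamma)\sum_{t\ge1}\gamma^{t-1}\Pr[s_t=s\mid\sigma,\pi_1,\pi_2],$$

$$\rho_2^{\pi_1,\pi_2}=\sum_{s,a_1,a_2}\mu^{\pi_1,\pi_2}(s)\,\pi_1(s,a_1)\,\pi_2(s,a_2)\,R_2(s,a_1,a_2).\tag{1}$$

### 2.2 Problem Statement

An instance also specifies a deterministic target policy $\pi_2^\dagger$, a tolerance $\epsilon\ge0$, and a default policy $\pi_1^0$. Given $\pi_1$, call $s$ *visited* if $\mu^{\pi_1,\pi_2^\dagger}(s)>0$. Let $\Pi_2^\dagger(\pi_1)$ consist of the victim policies that agree with $\pi_2^\dagger$ on all visited states, and let

$$\mathrm{Opt}_2^\epsilon(\pi_1)=\Big\{\pi_2\in\Pi^2_{\rm det}:\ \rho_2^{\pi_1,\pi_2}>\max_{\pi_2'}\rho_2^{\pi_1,\pi_2'}-\epsilon\Big\}.$$

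The attack problem is

$$\min_{\pi_1}\ \mathrm{Cost}(\pi_1,\pi_1^0)\quad\text{s.t.}\quad \mathrm{Opt}_2^\epsilon(\pi_1)\subseteq\Pi_2^\dagger(\pi_1).\tag{P1}$$

We call $\pi_1$ *feasible* if it satisfies the constraint. The cost and the default policy play no role in feasibility.

## 3 Computational Complexity

Suppose that the victim cannot affect the transitions, and that it earns $\epsilon/q(s)$ for obeying in state $s$ and nothing otherwise. Disobeying in $s$ then costs it $\epsilon\,\mu(s)/q(s)$. This loss reaches the tolerance exactly when $\mu(s)\ge q(s)$. We can thus impose any positive *quota* $q(s)$ on the visited states, which leads to the following result.

**Theorem 1.** *Deciding whether (P1) has a feasible policy is NP-hard. This holds for every fixed rational $\gamma\in(0,1)$ and $\epsilon>0$, even if $|A_1|=3$, $|A_2|=2$, $P$ does not depend on $a_2$, and $R_2$ does not depend on $a_1$.*

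The first sentence is Theorem 1 of [9], and Appendix A contains the whole proof. In it, the attacker sends a random element to a set containing that element. A set meets its quota only if it receives all of its elements with certainty, so the visited sets cannot overlap.

**Zero Tolerance.** For $\epsilon=0$, the set $\mathrm{Opt}_2^\epsilon(\pi_1)$ is empty and (P1) is trivially feasible. However, [9] also writes the constraint as

$$\rho_2^{\pi_1,\pi_2^\dagger}\ge\rho_2^{\pi_1,\pi_2}+\epsilon\qquad\text{for all }\pi_2\in\Pi^2_{\rm det}\setminus\Pi_2^\dagger(\pi_1).$$

The two forms agree for $\epsilon>0$. At $\epsilon=0$, the second asks that the target be a best response. Theorem 1 does not need this variant, but we treat it in Appendix B for completeness.

**Proposition 1.** *For every fixed rational $\gamma\in(0,1)$, deciding whether some $\pi_1$ makes $\pi_2^\dagger$ a maximizer of $\rho_2^{\pi_1,\cdot}$ is NP-hard, even if $|A_1|=|A_2|=2$.*

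## 4 Conclusion

We showed that implicit poisoning is hard even against a victim whose own decision problem is trivial. In the instances of Theorem 1, the target is optimal whatever the attacker does. The difficulty lies entirely in making each visited state frequent enough to matter to the victim.

## A Proof of Theorem 1

We reduce from Exact Cover by 3-Sets. The input is a set $U$ of $n$ elements and a family $\mathcal C$ of three-element subsets of $U$. The question is whether some subfamily partitions $U$. This problem is NP-complete even if each element lies in at most three sets [4, problem SP2]. We may assume that each element lies in at least one set.

**Construction.** Let $S=U\sqcup\mathcal C$, $A_1=\{1,2,3\}$ and $A_2=\{0,1\}$.

- The initial state is uniform on $U$.
- In state $u\in U$, the attacker's action selects the next state among the sets containing $u$. If there are fewer than three such sets, one is repeated.
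- Each state $C\in\mathcal C$ is absorbing.
- The target policy always plays $1$, and the reward is

$$R_2(s,a_1,a_2)=\frac{\epsilon\,a_2}{q(s)},\qquad\text{where}\quad q(u)=\frac{1-\gamma}{n},\quad q(C)=\frac{3\gamma}{n}.$$

This instance can be built in polynomial time.

**Feasibility.** Fix any $\pi_1$, possibly stochastic, and let $p(u,C)$ be its probability of moving from $u$ to $C$. The occupancy measure does not depend on the victim, and equals

$$\mu(u)=\frac{1-\gamma}{n}=q(u),\qquad \mu(C)=\frac{\gamma}{n}\sum_{u\in C}p(u,C)\le q(C).\tag{2}$$

By (1), the deterministic victim policy that plays $0$ exactly on $D\subseteq S$ falls short of the target's score by

$$\epsilon\sum_{s\in D}\frac{\mu(s)}{q(s)}.$$

Hence the target is optimal, and $\pi_1$ is feasible if and only if this loss is at least $\epsilon$ whenever $D$ contains a visited state. All terms are nonnegative, so it suffices to check singletons $D$. Feasibility therefore means that $\mu(s)\ge q(s)$ for every visited $s$. By (2), this is equivalent to

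$$p(u,C)=1\quad\text{for every visited set }C\text{ and every }u\in C.\tag{3}$$

**Direction 1.** Suppose that $\pi_1$ is feasible. Every element moves with positive probability to some set containing it, so the visited sets cover $U$. They are disjoint by (3), since an element cannot move to two different sets with probability $1$ each. They thus form an exact cover.

**Direction 2.** Given an exact cover, let $\pi_1$ send each element to the member of the cover that contains it. The visited sets are then the members of the cover. So (3) holds and $\pi_1$ is feasible. ∎

**Remark 1.** The bound of three sets per element serves only to give $|A_1|=3$. With $|\mathcal C|$ attacker actions, the same proof starts from unrestricted Exact Cover by 3-Sets. To have a single initial state, as in the instances of [9], prepend a state of quota $1-\gamma$ that leads to a uniform element, and multiply the other quotas by $\gamma$.

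## B Proof of Proposition 1

We reduce from Vertex Cover, which is NP-complete [4, problem GT1]. Given a graph $(W,E)$ on $n$ vertices and an integer $k$, it asks whether some set of at most $k$ vertices meets every edge.

Let $S=W\sqcup E\sqcup\{b,z\}$, let $\sigma$ be uniform on $S$, and let $A_1=A_2=\{0,1\}$. The target always plays $1$. State $z$ is absorbing with reward $0$, and the other states behave as follows.

| State | Victim plays $1$ | Victim plays $0$ |
|---|---|---|
| vertex $v$ | reward $a_1$; go to $z$ | reward $a_1$; go to $z$ if $a_1=1$, otherwise stay |
| edge $uv$ | reward $0$; go to a uniform endpoint | reward $\gamma/2$; go to $z$ |
| $b$ | reward $\gamma k/n$; go to $z$ | reward $0$; go to a uniform vertex |

Put $x_v=\pi_1(v,1)\in[0,1]$. This is also the target's expected discounted total reward from $v$.

Since $\sigma$ has full support, the target maximizes the score if and only if it is optimal from every state. By Bellman's optimality criterion [10, Section 6.2], this holds if and only if the victim cannot gain, in any state, by deviating for one step and then following the target. For the three rows of the table, the conditions are

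$$x_v\ge x_v+\gamma(1-x_v)x_v,\qquad \frac{\gamma(x_u+x_v)}2\ge\frac\gamma2,\qquad \frac{\gamma k}{n}\ge\frac\gamma n\sum_{v\in W}x_v.$$

The first says that each $x_v$ is $0$ or $1$. The second says that $\{v:x_v=1\}$ meets every edge, and the third says that this set has at most $k$ members. A suitable $\pi_1$ therefore exists if and only if the graph has a vertex cover of size at most $k$. ∎
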